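# Representing b-matchings by stable multi-sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matchings of a graph are the stable sets of its line graph. We ask what remains of this fact when multiplicities are allowed on both sides. How many vertices does a stable multi-set instance need if its optimal solutions are to be mapped affinely onto the $b$-matchings of $K_{n,n}$? The graph, bounds, weights and map may depend on $n$ and $b$ in any way.

Binary encoding takes $O(n^2\lambda)$ vertices, where $\lambda=\log(b+1)$. We prove that this is optimal up to a factor $O(\log(n\lambda))$ until the size reaches $2^{\Omega(\sqrt n)}$. In particular, no size polynomial in $n$ works for all $b$, although size $2^{O(n)}$ does. For a family of packing problems with $n$ sets of three items each, binary encoding is optimal up to a constant factor until the size reaches $2^{\Omega(n)}$, and $2^{O(n)}$ vertices always suffice.

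*Keywords:* stable multi-sets, $b$-matchings, multi-set packing, extended formulations

Koster and Zymolka [11] compare matchings, stable sets and set packings with their multi-set counterparts. They observe that the equivalence of set packings and stable sets breaks down once multiplicities are allowed. Their counterexample keeps the variables fixed, and it disappears when auxiliary vertices are admitted. In this paper, we study how many auxiliary vertices it takes to restore the equivalence.

Section 1 states the question and the results, and Section 2 fixes the notation. The lower bounds are proved in Section 3. Section 4 contains the constructions, and Section 5 lists what remains open.

## 1 Packings and stable multi-sets

### 1.1 Equivalence with auxiliary vertices

A multi-set packing is a nonnegative integer vector $p$ with $Ap\le a$, where $A$ is a 0/1 matrix whose rows are items and whose columns are sets. Upper bounds on the variables are allowed. Two ones per column give $b$-matchings. At most two ones per row give the stable multi-sets introduced in [10].

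If all bounds equal 1, the packings are the stable sets of the conflict graph. For larger bounds, [11, Example 1.1] shows that $p_1+p_2+p_3\le2$ cannot be replaced by inequalities on pairs of these three variables. With six variables, it can.

**Example 1.1** *Take the path $w_1u_1w_2u_2w_3u_3$ with all vertex and edge bounds equal to $b$. Its stable multi-sets of maximum cardinality are given by $x_{w_i}=b-x_{u_i}$ and $0\le x_{u_1}\le x_{u_2}\le x_{u_3}\le b$. The map*
$$x\mapsto(x_{u_1},\ x_{u_2}-x_{u_1},\ x_{u_3}-x_{u_2})$$
*sends them onto $\{p\in\mathbb N_0^3\mid p_1+p_2+p_3\le b\}$.*

We call such a description a *representation*, and write $\rho(X)$ for the least number of vertices in a representation of $X$ (Definition 2.1). Line graphs, conflict graphs and the pseudo-polynomial transformation of [11, Section 1.2] are all representations.

Every multi-set packing problem can be represented by ordinary stable sets, by writing its variables in binary. The size then grows with the logarithm of the bounds, whereas in Example 1.1 it does not grow at all. This raises two questions:

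(i) Is there a substitute for the line graph, that is, a representation of $b$-matchings whose size is polynomial in the graph and independent of $b$?

(ii) For general packings, how much can multiplicities save over binary encoding?

### 1.2 Results and earlier work

The answer to (i) is negative, even for bipartite graphs with uniform bounds. Let $B(n,b)$ be the set of nonnegative integer $n\times n$ matrices with all row and column sums at most $b$. These are the $b$-matchings of $K_{n,n}$. For $n\ge2$, $b\ge1$ and $\lambda=\log(b+1)$, we prove
$$\min\Big\{\Omega\Big(\frac{n^2\lambda}{\log(n\lambda)}\Big),\ 2^{\Omega(\sqrt n)}\Big\}\ \le\ \rho(B(n,b))\ \le\ \min\big\{O(n^2\lambda),\ 2^{O(n)}\big\}.\tag{1}$$
By contrast, perfect $b$-matchings of planar bipartite graphs have representations of linear size.

For (ii), we give packing problems with $n$ sets of three items each, for every large $n$ divisible by 60. Let $X_k$ be the solution set after all bounds are multiplied by an integer $k\ge1$. Then
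$$\min\big\{\Omega(n\log(k+1)),\ 2^{\Omega(n)}\big\}\ \le\ \rho(X_k)\ \le\ \min\big\{O(n\log(k+1)),\ 2^{O(n)}\big\}.\tag{2}$$
For these problems, multiplicities save at most a constant factor until $k$ is doubly exponential in $n$.

We know of no published lower bounds for such representations. General bounds on extension complexity do not help, because the convex hull of $B(n,b)$ has only $O(n^2)$ facets. The closest results concern other restricted models. Fiorini and Pashkovich [2] propose separating the modelling tools of combinatorial optimization. They prove an exponential bound for uncapacitated flow formulations of the Birkhoff polytope. Hertrich and Stargalla [5] prove one for tropical circuits with scalar multiplication.

Our model differs from these in that it can simulate arbitrary Boolean circuits, and in that $b=1$ is easy. We separate this Boolean part from the part that uses large multiplicities by means of persistency, which goes back to Nemhauser and Trotter [12] and was extended in [1, 6, 9]. For (1), we then use the communication argument of Raz and Wigderson [13].

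## 2 Definitions and preliminaries

Logarithms are to base 2. Let $G=(V,E)$ be a simple graph with $s=|V|$ vertices and positive integer bounds $\alpha_v$ and $\beta_{vw}$. As in [11], put
$$T_{LP}=\{x\in\mathbb R^V\mid 0\le x_v\le\alpha_v\ \forall v\in V,\ \ x_v+x_w\le\beta_{vw}\ \forall vw\in E\}.$$
The stable multi-sets are the points of $T=T_{LP}\cap\mathbb Z^V$.

For a sequence $\mathbf c=(c_1,\dots,c_r)$ of affine functions, let $Y(\mathbf c)$ and $F(\mathbf c)$ be the sets of lexicographic maximizers over $T$ and $T_{LP}$, respectively. Thus $F(\mathbf c)$ is a nonempty face of $T_{LP}$ on which every $c_i$ is constant. It need not contain any point of $Y(\mathbf c)$.

**Definition 2.1** *A representation of a finite set $X\subseteq\mathbb R^d$ consists of an instance $(G,\alpha,\beta)$, a real linear objective $c$, and a real affine map $\pi$ with $\pi(Y(c))=X$. Its size is $s$, and $\rho(X)$ is the least possible size.*

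We write $L$ for the linear part of $\pi$, and $\pi_j,L_j$ for the coordinates of these maps. Affine images do not increase $\rho$. Taking disjoint unions of instances shows that $\rho(X+X')\le\rho(X)+\rho(X')$.

After doubling the inequalities on single vertices, every inequality describing $T_{LP}$ has the form
$$g(x)\le h_g,\qquad g(x)=\pm(x_v+x_w),\qquad h_g\in\mathbb Z,$$
where $v=w$ is allowed. Its slack is $\ell_g(x)=h_g-g(x)$.

For $\delta\in\mathbb R^V$ and $\theta>0$, define $\delta^\theta_v=\operatorname{sgn}(\delta_v)$ if $|\delta_v|>\theta$, and $\delta^\theta_v=0$ otherwise. Then $\delta=\int_0^\infty\delta^\theta\,d\theta$. Since $\delta^\theta_v$ is an odd nondecreasing function of $\delta_v$,
$$g(\delta^\theta)\ne0\quad\Longrightarrow\quad g(\delta)\text{ is nonzero and has the sign of }g(\delta^\theta).\tag{3}$$

We use four published results.

- **Half-integrality** [11, Lemma 3.1]. All extreme points of $T_{LP}$ lie in $\frac12\mathbb Z^V$.
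- **Disjointness** [7]. Two players who each hold a subset of $\{1,\dots,m\}$ need $\Omega(m)$ bits of communication to decide whether the sets are disjoint, even with shared randomness and error probability $1/3$.
- **Sparse codes** [3, Chapter 2]. There is $\gamma>0$ such that the following holds for all large $n$ divisible by 30. Some $(n/10)\times n$ 0/1 matrix has three ones per column and thirty ones per row, and any fewer than $\gamma n$ of its columns are linearly independent over $\mathbb F_2$. They are then also independent over $\mathbb R$.
- **Sauer's lemma** [14]. If $Z\subseteq\{0,1\}^n$ and $|Z|>\sum_{i\le r}\binom ni$, then $Z$ projects onto $\{0,1\}^R$ for some set $R$ of more than $r$ coordinates.

## 3 Polyhedral results

Section 3.1 relates optimal stable multi-sets to the optimal face of the linear relaxation. Sections 3.2 and 3.3 derive the lower bounds in (1) and (2), respectively.

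### 3.1 Integer optima and the linear relaxation

We need a form of persistency that applies to every integer optimum. It is a variant of the results in [1, 9], and we include the proof.

**Lemma 3.1** *For every $x\in Y(\mathbf c)$ there is $d\in\{0,\pm1\}^V$ with $x+\frac12d\in F(\mathbf c)$. Consequently:*

*(i) an inequality that is tight on all of $F(\mathbf c)$ has slack at most 1 on $Y(\mathbf c)$;*

*(ii) an affine map that is constant on $F(\mathbf c)$ takes at most $3^s$ values on $Y(\mathbf c)$.*

**Proof.** For small $\varepsilon>0$, the linear part $c$ of $\sum_i\varepsilon^ic_i$ has the same maximizers as $\mathbf c$ over both $T$ and $T_{LP}$. Let $x^0$ be an extreme point of $F(\mathbf c)$, and put $\delta=x^0-x$ and $d=\operatorname{sgn}(\delta)$. By half-integrality, $\delta^\theta=d$ for $\theta<\frac12$. Each slack $\ell_g(x)$ is an integer and is at least $g(\delta)$.

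If $g(d)>0$, then (3) gives $\ell_g(x)\ge1\ge\frac12g(d)$. Hence $x+\frac12d\in T_{LP}$.

Now let $\theta\ge\frac12$. If $g(\delta^\theta)=1$, then again $\ell_g(x)\ge1$. If $g(\delta^\theta)=2$, then $g(\delta)>1$, and so $\ell_g(x)\ge2$. Thus $x+\delta^\theta\in T$, and the optimality of $x$ gives $c(\delta^\theta)\le0$. Therefore
$$c(x^0)=c(x+\tfrac12d)+\int_{1/2}^\infty c(\delta^\theta)\,d\theta\le c(x+\tfrac12d),$$
so $x+\frac12d\in F(\mathbf c)$. Statement (i) follows from $|g(d)|\le2$. Statement (ii) follows because there are $3^s$ choices of $d$. ■

### 3.2 Bipartite b-matchings

Fix a representation of $B(n,b)$ of size $s$. The coordinates of $\pi$ are indexed by the matrix entries $e$. Put
$$\mathbf c=\Big(c,\ \sum_e\pi_e\Big),\qquad Y=Y(\mathbf c),\qquad Q=F(\mathbf c).$$
Then $\pi(Y)$ is the set of *perfect* $b$-matchings, in which all row and column sums equal $b$.

Let $F_e$ be the face of $Q$ that minimizes $\pi_e$. Let $\mathcal M_e$ and $\mathcal M_0$ be the sets of inequalities that are tight on all of $F_e$ and $Q$, respectively. Note that $\mathcal M_0\subseteq\mathcal M_e$. Applying Lemma 3.1 to $(\mathbf c,-\pi_e)$ gives
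$$x\in Y,\quad \pi_e(x)=0\quad\Longrightarrow\quad\ell_g(x)\le1\ \text{ for all }g\in\mathcal M_e.\tag{4}$$

Consider a set $I$ of rows and a set $J$ of columns with $|I|=|J|+1$. Call the entries in $I\times\bar J$ *forward* and those in $\bar I\times J$ *backward*. Let $C$ be the set of entries of either kind. In a perfect $b$-matching, the sum of the forward entries exceeds that of the backward entries by $b$. So the entries in $C$ cannot all vanish.

In view of (4), we consider the system
$$S(I,J):\qquad \ell_g(x)\ge0\ \text{ for all }g,\qquad \ell_g(x)\le1\ \text{ for all }g\in\bigcup_{e\in C}\mathcal M_e.$$
It may be feasible, since the converse of (4) can fail. The first lemma shows that $s$ must then grow with $\log b$.

**Lemma 3.2** *Let $q=|I|\,(n-|J|)$. If $S(I,J)$ has a half-integral solution, then*
$$(8s+1)^s\ge\binom{b+q-1}{q-1}.$$

**Proof.** Fix a half-integral solution $x'$. Let $x$ be any point of $Y$ for which $\pi(x)$ vanishes on all backward entries. Then $x$ minimizes $\sum_{e\in C}\pi_e$ over $Y$. Put $\delta=x'-x$, so that $g(\delta)=\ell_g(x)-\ell_g(x')$.

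Call $\theta>0$ *free* if its distance from every $|\delta_v|$ exceeds 1. Let $d=\delta^\theta$ for a free $\theta$. Suppose that $g=\pm(x_v+x_w)$ has $g(d)\ne0$. Then $\theta$ or $-\theta$ lies between $\delta_v$ and $-\delta_w$, at distance more than 1 from both. Hence $|g(\delta)|>2$, and $g(\delta)$ has the sign of $g(d)$. This has three consequences.

(a) If $g(d)>0$, then $\ell_g(x)>2\ge g(d)$. Thus $x+d\in T$.

(b) If $g\in\mathcal M_e$ with $e\in C$, then $g(\delta)\ge-1$. Thus $g(d)\ge0$.

(c) If $g\in\mathcal M_0$, then $g(\delta)\le\ell_g(x)\le1$ by Lemma 3.1. Together with (b), this gives $g(d)=0$.

By (c), the vector $d$ is parallel to $Q$, so both objectives in $\mathbf c$ are constant in direction $d$. With (a), we obtain $x+d\in Y$. The minimality of $x$ now gives $\sum_{e\in C}L_ed\ge0$.

On the other hand, let $e\in C$ and let $z$ be in the relative interior of $F_e$. By (b) and (c), we have $z-\varepsilon d\in Q$ for small $\varepsilon>0$. Since $z$ minimizes $\pi_e$ over $Q$, it follows that $L_ed\le0$. Hence $L_ed=0$ for every $e\in C$.

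Let $r$ be the integral of $\delta^\theta$ over all $\theta>0$ that are not free. We have shown that
$$\pi_e(x)=\pi_e(x')-L_er\qquad\text{for all }e\in C.\tag{5}$$
The domain of this integral has measure at most $2s$ and is a union of intervals with half-integral ends. As $\delta$ is half-integral, so is $r$, and $\|r\|_\infty\le2s$. By (5), the forward entries of $\pi(x)$ form one of at most $(8s+1)^s$ matrices.

Finally, every nonnegative integer matrix on $I\times\bar J$ with total $b$ occurs in this way. After it is placed, the rows in $I$ have nonnegative remaining demands with total $b|J|$, which can be met inside $I\times J$. The columns in $\bar J$ have nonnegative remaining demands with total $b|\bar I|$, which can be met inside $\bar I\times\bar J$. This gives a perfect $b$-matching without backward entries. The number of choices on $I\times\bar J$ is $\binom{b+q-1}{q-1}$. ■

Put $m=\lfloor(n-1)/3\rfloor$. Call a pair $(I,J)$ as above *admissible* if $m\le|J|\le2m$. For such a pair, $q\ge(m+1)^2\ge n^2/9$.

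It remains to treat the case in which Lemma 3.2 applies to no admissible pair. The doubling of variables in the next proof is standard, cf. [6]. The final reduction adapts that of Raz and Wigderson [13].

**Lemma 3.3** *If no system $S(I,J)$ with $(I,J)$ admissible has a half-integral solution, then $s\ge2^{\Omega(\sqrt n)}$.*

**Proof.** We may assume $s\le2^n$.

*Negative cycles.* For an admissible pair, define a digraph on $V\times\{\pm1\}$. Each inequality $\epsilon x_v+\epsilon'x_w\le h$ of $S(I,J)$, with $\epsilon,\epsilon'\in\{\pm1\}$, contributes the two arcs
$$(w,-\epsilon')\to(v,\epsilon),\qquad (v,-\epsilon)\to(w,\epsilon'),$$
both of length $h$. Put $\xi_x(v,\epsilon)=\epsilon x_v$. For either arc, the inequality reads $\xi_x(\text{head})-\xi_x(\text{tail})\le h$.

If there were no negative cycle, some integer potential $\xi$ would satisfy all arc inequalities. Then $x_v=\frac12(\xi(v,1)-\xi(v,-1))$ would be a half-integral solution of $S(I,J)$. Hence there is a negative cycle with at most $2s$ arcs.

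*A protocol.* Alice holds a permutation $\sigma$, viewed as a set of $n$ matrix entries. Bob holds an admissible pair $(I,J)$. They want Bob to find an entry of $\sigma\cap C$.

For every $\sigma$, fix in advance a point $x^\sigma\in Y$ that is mapped to $b$ times the permutation matrix. Alice uses the potential $\xi=\xi_{x^\sigma}$. Call a walk *violated* if $\xi(\text{end})-\xi(\text{start})$ exceeds its length.

Bob's negative cycle is violated. If a violated walk is cut in two, at least one part is violated. Bisection therefore finds a violated arc in at most $\lceil\log 2s\rceil\le n+1$ rounds. Since $x^\sigma\in T$, this arc comes from an inequality $\ell_g\le1$, where $g\in\mathcal M_e$ for some $e\in C$. By (4), this entry $e$ belongs to $\sigma$.

In each round, Bob names two nodes using $O(\log s)$ bits. The players then compare Alice's potential difference with Bob's length. For the two given nodes, Alice's number belongs to a list of at most $n!$ numbers known to both. Replacing both numbers by their positions relative to this list leaves a comparison of two integers with $O(n\log n)$ bits.

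The players find the first bit in which these integers differ by another bisection. They test prefixes for equality with $O(\log n)$ shared random parities. This takes $O(\log^2n)$ bits, with error probability at most $1/(100(n+1))$. The whole protocol has error probability at most $1/100$ and uses
$$O\big(\log s\,(\log s+\log^2n)\big)\tag{6}$$
bits.

*Reduction from disjointness.* Let the players hold $R_A,R_B\subseteq\{1,\dots,m\}$. Alice takes the permutation that exchanges $2i-1$ and $2i$ for each $i\in R_A$ and fixes everything else. Bob takes the admissible pair
$$J=\{2i\mid i\in R_B\}\cup\{2m+1,\dots,3m\},\qquad I=J\cup\{n\}.$$
The entry $(n,n)$ is a forward entry of $\sigma$. If $R_A\cap R_B=\emptyset$, it is the only entry of $\sigma\cap C$. If $i\in R_A\cap R_B$, then $(2i,2i-1)$ is a second forward entry of $\sigma$.

The players relabel the rows and the columns by independent shared uniform permutations and run the protocol. Bob answers "disjoint" if the output is the image of $(n,n)$. For disjoint sets, he does so with probability at least $0.99$.

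Any two forward entries of $\sigma$ can be exchanged by a relabelling that preserves $\sigma$, $I$ and $J$. Given the relabelled input, the image of $(n,n)$ is therefore uniform among the forward entries of the permutation. So for intersecting sets, Bob answers "disjoint" with probability at most $1/2$.

Requiring this answer in two independent runs decides disjointness with error probability at most $1/4$. Hence (6) is $\Omega(n)$, which gives $\log s=\Omega(\sqrt n)$. ■

The two cases together answer question (i).

**Theorem 3.4** *There is $\kappa>0$ such that for all integers $n\ge2$ and $b\ge1$, with $\lambda=\log(b+1)$,*
$$\rho(B(n,b))\ge\min\Big\{\frac{\kappa n^2\lambda}{\log(n\lambda)},\ 2^{\kappa\sqrt n}\Big\}.$$

**Proof.** The set $B(n,b)$ has affine dimension $n^2$, so $s\ge n^2$. For small enough $\kappa$, this settles the cases where $n$ is bounded or $b<n^4$.

Let $n$ be large and $b\ge n^4$. If Lemma 3.3 applies, we are done. Otherwise Lemma 3.2 applies with $n^2/9\le q\le n^2\le\sqrt b$, and
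$$(8s+1)^s\ge(b/q)^{q-1}\ge b^{(q-1)/2}.$$
Thus $s\log(8s+1)=\Omega(n^2\lambda)$. Either $s\ge n^2\lambda$, or $\log(8s+1)=O(\log(n\lambda))$. The claim follows in both cases. ■

Definition 2.1 asks for all $b$-matchings to be represented. If only their convex hull is wanted, the line graph with $\pi(x)=bx$ will do, but this puts $b$ into the coefficients of the map. Part (i) of the next corollary shows that small instances need such large coefficients. Part (ii) is the continuous version of the theorem.

**Corollary 3.5** *Each of the following assumptions implies $s\ge2^{\Omega(\sqrt n)}$.*

*(i) An instance on $s$ vertices satisfies $\operatorname{conv}\pi(Y(c))=\operatorname{conv}B(n,b)$, and all coefficients of $L$ have absolute value less than $b/(4s^2)$.*

*(ii) The polytope of doubly stochastic $n\times n$ matrices is an affine image of a polyhedron in $\mathbb R^s$ described by inequalities $\pm x_v\pm x_w\le h$, where $h$ is real and $v=w$ is allowed.*

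**Proof.** (i) The set $\pi(Y)$ consists of nonnegative real matrices with all row and column sums equal to $b$. It contains $b$ times every permutation matrix. This suffices for (4), for the derivation of (5), and for Lemma 3.3.

Suppose that the system of an admissible pair has a half-integral solution. In (5) we then have $|L_er|<b/2$. But among the scaled permutation matrices without backward entries, a given forward entry takes both values $0$ and $b$. This is a contradiction, so Lemma 3.3 applies.

(ii) Let $\mathcal M_e$ be the set of inequalities tight on the nonempty face $\pi_e=0$. In $S(I,J)$, replace $\ell_g\le1$ by $\ell_g\le0$. A real solution would be mapped to a doubly stochastic matrix vanishing on $C$, which is impossible. So the digraph in the proof of Lemma 3.3 has a negative cycle. The protocol works as before, with $x^\sigma$ any preimage of $\sigma$ in the polyhedron. ■

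### 3.3 Sets of three items

With three items per set, we obtain sharp bounds by counting directions in the faces of $T_{LP}$. The count is in the spirit of the lower bound for linear two-query locally decodable codes [4].

Let $F$ be a nonempty face of $T_{LP}$. Its space of directions is defined by equations $d_v+d_w=0$, with $v=w$ allowed. View these equations as edges and loops on $V$. Each bipartite component without loops contributes one basis vector, equal to $+1$ and $-1$ on its two sides. On all other components, every direction vanishes.

We call these basis vectors the *blocks* of $F$. Their supports are pairwise disjoint. A block $d$ is *active* if $Ld\ne0$. Let $N(F)\le s$ be the number of active blocks, so that $N(F)=0$ if and only if $\pi$ is constant on $F$.

**Lemma 3.6** *Let $F'$ be a nonempty face of $F$ on which $\pi_j$ is constant. If $\nu$ blocks $d$ of $F$ satisfy $L_jd\ne0$, then $N(F')\le N(F)-\nu/2$.*

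**Proof.** Give weight $\frac12$ to these $\nu$ blocks, weight 1 to the other active blocks of $F$, and weight 0 to the rest. The total weight is $N(F)-\nu/2$.

Every block of $F'$ is a linear combination of blocks of $F$. Since supports are disjoint, different blocks of $F'$ use disjoint sets of blocks of $F$.

An active block $d'$ of $F'$ uses at least one active block of $F$. If it uses one of weight $\frac12$, then it uses a second one of weight $\frac12$, because $L_jd'=0$. Hence every active block of $F'$ uses total weight at least 1. ■

Let $n$ be large and divisible by 60, and let $A$ be a sparse code matrix as in Section 2. For $p\in\{0,1\}^n$, the vector $Ap$ takes at most $31^{n/10}<2^{n/2}$ values. Choose a most frequent value $a$. Then
$$Z_0=\{p\in\{0,1\}^n\mid Ap=a\}$$
has more than $2^{n/2}$ elements. Our packing problems are
$$X_k=\{p\in\{0,\dots,k\}^n\mid Ap\le ka\}.$$

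**Theorem 3.7** *For these $A$ and $a$, and every integer $k\ge1$,*
$$\rho(X_k)\ge\min\Big\{\frac{n\log(k+1)}{40},\ e^{\gamma n/8}\Big\}.$$

**Proof.** Take a representation of size $s$. We construct sequences of objectives $\mathbf c_t$ and sets $Z_t\subseteq Z_0$ such that, with $F_t=F(\mathbf c_t)$:

(a) $N(F_t)\le(1-\gamma/2)^ts$;

(b) $|Z_t|\ge2^{n/2-t}$;

(c) $\pi(Y(\mathbf c_t))$ contains every sum of $k$ elements of $Z_t$, repetitions allowed.

Let $\mathbf c_0$ consist of $c$ followed by the coordinates of $A\pi$. Then $\pi(Y(\mathbf c_0))=\{p\in X_k\mid Ap=ka\}$, so (a)–(c) hold for $t=0$.

The map $A\pi$ is constant on $F_0$. Thus every active block $d$ of a face of $F_0$ satisfies $ALd=0$ and $Ld\ne0$. By the choice of $A$, the vector $Ld$ has at least $\gamma n$ nonzero coordinates.

Suppose that $t<n/4$ and $N(F_t)>0$. By averaging, some coordinate $j$ satisfies $L_jd\ne0$ for at least $\gamma N(F_t)$ blocks $d$ of $F_t$. Choose $\epsilon\in\{0,1\}$ such that
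$$Z_{t+1}=\{p\in Z_t\mid p_j=\epsilon\}$$
contains at least half of $Z_t$. Obtain $\mathbf c_{t+1}$ by appending $(2\epsilon-1)\pi_j$ to $\mathbf c_t$.

Lemma 3.6 gives (a), and (b) is clear. A sum of $k$ elements of $Z_{t+1}$ has $j$-th coordinate $k\epsilon$. It therefore maximizes $(2\epsilon-1)p_j$ over $X_k$, which gives (c).

If the process reaches $t=n/4$ with $N(F_t)\ge1$, then (a) gives $s\ge e^{\gamma n/8}$.

Otherwise $N(F_t)=0$ for some $t\le n/4$. Lemma 3.1(ii) then gives $|\pi(Y(\mathbf c_t))|\le3^s$. The binary entropy of $1/25$ is less than $1/4$, so
$$|Z_t|\ge2^{n/4}>\sum_{i\le n/25}\binom ni.$$
By Sauer's lemma, $Z_t$ projects onto $\{0,1\}^R$ with $|R|>n/25$. The sums in (c) then project onto $\{0,\dots,k\}^R$. Hence $3^s\ge(k+1)^{n/25}$, and the claim follows from $25\log3<40$. ■

## 4 Constructions

We now prove the upper bounds in (1) and (2). The ingredients are standard.

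### 4.1 Binary encoding

**Proposition 4.1** *Consider a multi-set packing problem with $d$ variables, each at most $k$, whose matrix has $\nu$ ones. Its solution set has a representation of size $O((d+\nu)\log(k+1))$ in which all bounds equal 1.*

**Proof.** A balanced tree of adders sums $D$ variables with $O(D\log(k+1))$ binary gates. Hence a Boolean circuit of the stated size decides feasibility from the bits of $p$.

Take a clique of two vertices for each input bit, one for each value. For each gate, take a clique with one vertex per row of its truth table. At the output gate, keep only the accepting rows. Join any two vertices that assign different values to the same wire.

The stable sets meeting every clique correspond to the accepted inputs. Since $p=0$ is accepted, these are exactly the maximum stable sets. The vector $p$ is a linear function of the variables of the input cliques. ■

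This gives $\rho(B(n,b))=O(n^2\log(b+1))$ and $\rho(X_k)=O(n\log(k+1))$.

### 4.2 Sizes independent of the bounds

The idea of Example 1.1 works for any system of difference constraints.

**Lemma 4.2** *Let $Z\subseteq\mathbb Z^U$ be finite and nonempty, and defined by $z_r=0$ for one $r\in U$ and by inequalities $z_u-z_w\le h_{uw}$ with integer right-hand sides. Then $\rho(Z)\le2|U|$.*

**Proof.** Let $M$ be a sufficiently large integer. Take vertices $u^+,u^-$ for $u\in U$, with vertex bound $M$ for $u=r$ and $2M$ otherwise. Add the edges $u^+u^-$ with bound $2M$. For each inequality with $u\ne w$, add the edge $u^+w^-$ with bound $2M+h_{uw}$. The maximum cardinality is $2M|U|$, and it is attained exactly by $x_{u^\pm}=M\pm z_u$ with $z\in Z$. ■

For example, let $p^0$ be a perfect $b$-matching of a connected plane bipartite graph, and orient all edges from one colour class to the other. Integer circulations in a plane graph are differences of integer potentials on the faces [8]. The perfect $b$-matchings are therefore the nonnegative vectors
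$$p_e=p^0_e+z_{\mathrm{left}(e)}-z_{\mathrm{right}(e)},$$
where $z$ is integral and vanishes on the outer face. By Lemma 4.2, two vertices per face suffice for every $b$.

**Proposition 4.3** *We have $\rho(B(n,b))\le2^{O(n)}$, uniformly in $b$.*

**Proof.** A matrix $p\in B(n,b)$ is the upper left block of the perfect $b$-matching
$$\begin{pmatrix}p&D_1\\D_2&p^T\end{pmatrix},$$
where the diagonal matrices $D_1,D_2$ hold the row and column deficits of $p$. Conversely, the upper left block of any perfect $b$-matching of $K_{2n,2n}$ lies in $B(n,b)$. It thus suffices to represent perfect $b$-matchings.

For equally large sets $I$ of rows and $J$ of columns, define a digraph $H(I,J)$ with a source and a sink. If $|I|=1$, it is a single arc labelled by the entry in $I\times J$. Otherwise, fix a partition of $I$ into nearly equal parts $I_1,I_2$. For each $J_1\subseteq J$ with $|J_1|=|I_1|$, put $H(I_1,J_1)$ and $H(I_2,J\setminus J_1)$ in parallel. Then put all these pieces in series.

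Consider integer potentials that do not decrease along arcs and rise by $t$ from source to sink. Let $p_e$ be the sum of the rises on the arcs labelled $e$. We claim that exactly the perfect $t$-matchings on $I\times J$ arise.

By induction, a piece with rise $t'$ contributes a perfect $t'$-matching, so the total is a perfect $t$-matching. Conversely, by König's theorem a perfect $t$-matching is a sum of $t$ perfect matchings. Group them by the set $J_1$ matched to $I_1$, and realize each group in the corresponding piece by induction. This proves the claim.

The number $f(n)$ of arcs satisfies
$$f(n)\le2^n\big(f(\lfloor n/2\rfloor)+f(\lceil n/2\rceil)\big),$$
so $f(n)\le2^{O(n)}$. Lemma 4.2, with $t=b$ and the source fixed at 0, completes the proof. ■

**Proposition 4.4** *The sets $X_k$ of Section 3.3 satisfy $\rho(X_k)\le2^{O(n)}$, uniformly in $k$.*

**Proof.** We have $X_k=kP\cap\mathbb Z^n$ for $P=\{p\in[0,1]^n\mid Ap\le a\}$. This polytope has $N\le2^{3n}$ extreme points $v_1,\dots,v_N$. By Cramer's rule, each has a denominator of at most $n!$. Thus they have a common denominator $D$ with $\log D\le2^{O(n)}$.

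Let $k\ge(n+1)D$ and $p\in X_k$. By Carathéodory's theorem, $p$ is a nonnegative combination of at most $n+1$ extreme points, with coefficients summing to $k$. Some $v_i$ has coefficient at least $D$, and so $p-Dv_i\in X_{k-D}$. Repeating this step gives, for every $k$,
$$X_k=X_{k_0}+\Big\{D\sum_i\mu_iv_i\ \Big|\ \mu\in\mathbb N_0^N,\ \sum_i\mu_i=t\Big\},$$
where $t\ge0$ is least with $k_0=k-tD<(n+1)D$. The inclusion from right to left holds because $P$ is convex and each $Dv_i$ is integral.

The first summand has a representation of size $2^{O(n)}$ by Proposition 4.1. The second has one of size at most $2N+2$, by Lemma 4.2 applied to the partial sums of $\mu$. ■

## 5 Concluding remarks

With unit bounds, matchings and set packings are stable sets of graphs with one vertex per variable. With general bounds, neither relation survives at a polynomial size independent of the bounds, even if auxiliary vertices, weights and affine maps are allowed. These are unconditional statements about describing solution sets. They do not imply algorithmic hardness, and indeed $b$-matching is solvable in polynomial time.

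For the family in Section 3.3, the bounds agree up to a constant factor in the first term and up to the constant in the exponent of the second. For $b$-matchings, two gaps remain. We have not determined whether the factor $\log(n\lambda)$ in (1) is necessary. Nor have we located $\sup_b\rho(B(n,b))$ more precisely than between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. It would also be useful to characterize the graph classes whose perfect $b$-matchings have polynomial-size representations for all $b$, as planar bipartite graphs do.
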